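# On Priors and Prediction for Concave Utility Functions: A Lognormal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logit choice from random finite menus when utility is an unknown increasing concave function of $n\ge 2$ goods on a box. Suppose that a distribution has been elicited for the range of utility. We determine, up to constants, the smallest worst-case logarithmic regret of any prior with this marginal. Regret can be made sublinear in the number $N$ of choices if and only if the elicited tail is heavier than that of every lognormal distribution. Polynomial tails permit the minimax order $N^{(n+1)/(n+3)}$. No estimator that reports a single increasing concave function is uniformly consistent in Kullback–Leibler risk. For an explicit rational consumer, flexible priors with exponential tails give inconsistent posteriors for her preferences, as do flat priors on polynomials of geometrically distributed degree. The reason is a quantitative form of Afriat's theorem: rationalizing $N$ random choices with unit margin takes a concave function whose range is $e^{\Theta(\sqrt N)}$ in the worst case.

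Key words: Bayesian prediction; Concavifiability; Minimax regret; Shape restrictions

## 1 Introduction

Consumer theory assumes that preferences are convex. Econometricians often assume more, namely that utility is concave, because concave functions form a convex cone and are easier to work with. The literature on flexible functional forms seeks parametric classes that can respect curvature restrictions while approximating any function that satisfies them. See Gallant (1981), Barnett and Jonas (1983) and Terrell (1996).

McCausland (2006) carries these goals over to priors. He elicits a distribution for a quantity such as the range of utility, and completes it to a prior with full support on the increasing concave functions. Choice probabilities are proportional to $e^{u(x)}$, as in Luce (1959) and Theil (1974). He defends concavity by Kannai's (1974) theorem that concave utilities approximate all convex preferences. He defends the Bayesian approach on the ground that an average of functions predicts better than any one of them.

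We ask when such a prior actually learns to predict a consumer. Throughout, the numbers of goods and of options are fixed, and menus are drawn independently from a distribution satisfying the density bounds of Section 2.2. Let $H$ be the elicited distribution of the range, with a positive density, and put

$$T(r)=-\log H((r,\infty)),\qquad \alpha=\frac{n+1}{n+3}.$$

We obtain three answers.

1. The smallest worst-case regret over $N$ choices, among priors with marginal $H$, has order
$$\min\{N,\ N^\alpha+T(e^{\Theta(\sqrt N)})\}.$$
Uniform learning is therefore possible exactly when $T(r)=o(\log^2 r)$. It is impossible if $H$ is gamma or lognormal, however the rest of the prior is chosen.
2. Every estimator that reports one increasing concave function has worst-case Kullback–Leibler risk above a fixed constant, at every sample size. A Bayesian average of such functions has risk $O(N^{-2/(n+3)})$.
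3. There is a consumer with smooth convex preferences who never errs, for whom the posterior abandons a neighborhood of her preferences. This happens under every flexible prior with $T(r)/\log^2r\to\infty$. It also happens under flat priors with geometric weights on the degree, whatever $H$ may be.

That convex preferences need not have a concave representation goes back to de Finetti (1949) and Fenchel (1953), and our consumer is a version of their examples. Afriat (1967) and Richter and Wong (2004) show that the obstruction disappears on finite data sets. We measure what it costs to remove it. Chambers, Echenique and Lambert (2021) recover preferences from random binary choices, using an ordinal estimator on a closed class of preferences. They do not use a likelihood built on concave utility.

The advantage of averaging was studied by Aitchison (1975). For finite-dimensional logistic regression, Hazan, Koren and Levy (2014) and Foster et al. (2018) show that leaving the model can greatly improve the dependence of regret on a norm bound. Our second answer concerns a correctly specified model, in which staying inside forfeits uniform consistency. It rests on a choice rule that is a limit of the model in variation, is at finite divergence from every member, and yet is not a limit in divergence. Csiszár and Matúš (2005, Theorem 3) show that this cannot occur in a finite-dimensional exponential family with a convex parameter set. The same gap explains why the consistency theorem of Schwartz (1965) does not apply to our third answer.

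The term $N^\alpha$ comes from standard entropy and hypercube arguments, as in Yang and Barron (1999). The main work concerns the term involving $T$.

Section 2 gives definitions. Section 3 bounds the range needed to fit $N$ choices, from both sides. Section 4 proves the three answers, and Section 5 concludes. The appendix supplies the term $N^\alpha$.

## 2 Functions, Choices and Predictions

### 2.1 Regular Functions and Priors

Let $X=[0,1]^n$ with $n\ge2$, and let $\mathbf 1=(1,\dots,1)$. A function on $X$ is *regular* if it is continuous, non-decreasing and concave. We identify functions that differ by a constant, and write

$$R(u)=u(\mathbf 1)-u(0),\qquad R_\rho(u)=u(\mathbf 1)-u(\rho\mathbf 1).$$

For regular $u$ these are its oscillations on $X$ and on $[\rho,1]^n$. A *prior* is a probability measure on regular functions, so every prior is proper and theoretically consistent. It is *flexible* if it charges every $C^2$ neighborhood of every $C^2$ regular function.

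Following McCausland (2006), let $\phi_i(x)=\log(x_i+\xi_i)$ with $\xi_i>0$. For $k\ge2$, let $\Lambda^k$ be the cone of regular polynomials in $\phi$ of degree less than $k$ in each variable.

The union of these cones is dense in the $C^2$ regular functions, in the $C^2$ norm. To see this, add a small multiple of $\sum_i\phi_i$, which makes the restrictions strict, and then approximate in $C^2$. The union is also uniformly dense in all regular functions. Indeed, the envelope

$$u^{[K]}(x)=\max_{z\in X}\Big\{u(z)-K\sum_i(z_i-x_i)_+\Big\}\tag{1}$$

is concave and non-decreasing on $\mathbb R^n$, tends to $u$ uniformly on $X$ as $K\to\infty$, and can be mollified. In particular, a flexible prior charges every uniform neighborhood of every regular function.

Let $H$ have a positive density on $(0,\infty)$. A *flat prior* draws $k$ with probability $\pi_k>0$, draws $r$ from $H$ independently, and draws the coefficients uniformly from $\{u\in\Lambda^k:R(u)=r\}$. Flat priors are flexible.

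### 2.2 Menus and Choices

Fix $J\ge2$. A menu $B=(x^1,\dots,x^J)$ consists of equally spaced bundles from $x^1=a$ to $x^J=b$. Call $(a,b)$ *unordered* if $a-b$ has both a positive and a negative coordinate. The menu then lies on a budget frontier.

We assume that menus are independent and identically distributed, and that $(a,b)$ has a bounded density on $X^2$ which is bounded away from zero on the unordered pairs. Any two options then have a bounded joint density.

A *rule* gives probabilities $P(j\mid B)$ to the options. The rule of a regular function $u$ is

$$P_u(j\mid B)=\frac{e^{u(x^j)}}{\sum_i e^{u(x^i)}}.$$

Choices are independent given the menus. Adding to $u$ a function of oscillation $\delta$ changes each log probability by at most $\delta$.

A *rational consumer* maximizes a continuous, strictly increasing, quasi-concave function $w$. For such a function define

$$\tau(x)=\operatorname{vol}\{z\in X:w(z)\ge w(x)\},\qquad A_s=\{x\in X:\tau(x)\le s\}.$$

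The level sets of $w$ are null. Hence $\tau$ is continuous, is uniformly distributed under Lebesgue measure, and reverses the order of $w$. The set $A_s$ is a convex upper contour set of volume $\min(s,1)$.

Every rational consumer's rule lies in the $L^1$ closure of the rules $P_u$. To see this, take the regular function $-\sum_{i=1}^LK^i\operatorname{dist}(x,A_{i/L})$, let $K\to\infty$, and then let $L\to\infty$.

### 2.3 Regret

A *predictor* $Q$ is a conditional distribution of $N$ choices given the $N$ menus. A rule $P$ gives the product predictor $P^N$. We write

$$D_N(P,Q)=E_P\log(P^N/Q),$$

where the expectation is over menus and choices. Let $\mathcal L_N(u)$ be the likelihood, and let $M_\Pi=\int\mathcal L_N\,d\Pi$ be the marginal likelihood of a prior $\Pi$. The *regret* of $\Pi$ is

$$\operatorname{Reg}_N(\Pi)=\sup_{u\text{ regular}}D_N(P_u,M_\Pi).$$

This is the largest expected amount by which the log marginal likelihood falls short of the true log likelihood.

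For fixed menus, divergence is non-negative and lower semicontinuous. By Fatou's lemma, every $P$ in the closure of the model satisfies

$$D_N(P,Q)\le\sup_{u\text{ regular}} D_N(P_u,Q).\tag{2}$$

Positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $n$, $J$, the density bounds, and $\rho$ where it appears.

## 3 The Range of a Rationalizing Function

### 3.1 A Consumer with No Concave Utility

Our lower bounds use the rational consumer with

$$w_*(x)=\frac{1+x_1+\dots+x_{n-1}}{2-x_n}.$$

Her indifference surfaces are non-parallel hyperplanes. Since $w_*$ is monotone on segments, she always picks the better endpoint of a menu. We denote her rule by $P_*$.

The first claim is the classical obstruction.

**Claim 3.1** *Let $p$ and $h$ be affine with linearly independent gradients, let $h>0$ on an open convex set $\Omega$, and put $\omega=p/h$. If $f$ is concave on $\Omega$ and $f(a)\ge f(b)$ whenever $\omega(a)>\omega(b)$, then $f$ is constant.*

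**Proof.** Since $f$ is continuous and $\nabla\omega\ne0$, we have $f=\psi\circ\omega$ with $\psi$ non-decreasing. Restricting to lines on which $h$ is constant shows that $\psi$ is concave.

Let $\psi$ be differentiable at $t$. Choose two points with $\omega=t$ at which $h$ takes values $h_1<h_2$. Move them by opposite vectors that leave $h$ fixed and change $p$ by $\epsilon$ and $-\epsilon$. Their midpoint does not move, so

$$\psi(t+\epsilon/h_1)+\psi(t-\epsilon/h_2)\le2\psi(t).$$

Letting $\epsilon\downarrow0$ gives $\psi'(t)=0$. Thus $\psi$ is constant. □

The next claim detects the obstruction with finitely many comparisons. Fix $\beta\in(0,1/2)$. On $\Omega=(-2,2)\times(-1,1)^{n-1}$, with coordinates $s$ and $y=(y_2,\dots,y_n)$, put

$$\omega(s,y)=\frac{s}{1-\beta y_n}.$$

Let $\mathcal O$ be the open set of $(a,b)\in\Omega^2$ such that $\omega(a)>\omega(b)$ and the $y$ components of $a$ and $b$ differ.

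**Claim 3.2** *There are closed balls $W_1,\dots,W_m\subset\mathcal O$ with the following property. Suppose that $f$ is concave on $\Omega$ and*

$$f(0,0)-f(-1,0)\le2\,[f(1,0)-f(0,0)].$$

*Then any points $(a_l,b_l)\in W_l$, $l=1,\dots,m$, satisfy*

$$\max_l\,(f(b_l)-f(a_l))_+\ge[f(1,0)-f(0,0)]/m.$$

**Proof.** Enumerate as $W_1,W_2,\dots$ the closed balls in $\mathcal O$ with rational centers and positive rational radii. Suppose that the property fails for every $m$, with counterexample $f_m$. Then $f_m(1,0)>f_m(0,0)$. We may therefore normalize so that $f_m(0,0)=0$ and $\max_Z|f_m|=1$, where $Z=[0,1]\times[-\frac12,\frac12]^{n-1}$.

It follows that $f_m(-1,0)\ge-2$. It also follows that each non-empty open subset of $\mathcal O$ contains, for all large $m$, a pair with

$$f_m(a)\ge f_m(b)-1/m.\tag{3}$$

By concavity, $f_m\ge-2$ on a fixed ball around $(-\frac34,0)$ on which $\omega<-\frac12$. Let $\Omega'=\Omega\cap\{\omega>-\frac12\}$, an open convex set containing $Z$. By (3), every ball in $\Omega'$ contains a point with $f_m\ge-3$ once $m$ is large. Taking small balls at the vertices of simplices shows that $f_m\ge-3$ eventually on each compact subset of $\Omega'$. Concavity and $f_m(0,0)=0$ then give local upper bounds as well.

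A subsequence therefore converges locally uniformly on $\Omega'$ to a concave $f$ with $f(0,0)=0$ and $\max_Z|f|=1$. By (3) and continuity, $f$ satisfies the hypothesis of Claim 3.1. So $f$ is constant, a contradiction. □

### 3.2 A Lower Bound

Let $V_N(u)$ be the average, over the $N$ observations, of the shortfall $\max_ju(x^j)-u(\text{chosen option})$. Note that $\mathcal L_N(u)\le e^{-NV_N(u)}$.

**Result 3.1** *Fix $\rho\in(0,1/2)$, and let the data come from $P_*$. There are $c_1,C_1>0$ such that, with probability at least $1-Ce^{-c\sqrt N}$, every regular $u$ satisfies*

$$R_\rho(u)\le C_1V_N(u)+C_1e^{-c_1\sqrt N}R(u).\tag{4}$$

**Proof.** We may assume that $N$ is large. Let $I^*=[\rho-\ell^*,\rho]$, where $\ell^*\le\rho/2$ is a small constant. A *dyadic interval* is one obtained from $I^*$ by repeated halving. Take the balls of Claim 3.2 for $\beta=\rho/(16n)$.

*Step 1: every thin strip is a copy of $\Omega$.* Let $I$ be dyadic, with midpoint $r$ and length $\ell$. Put $\Delta=\ell/8$ and $t=w_*(r\mathbf 1)\in[\frac12,n]$. Define the affine map

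$$\Psi_I(s,y)=(r+\Delta s)\mathbf 1+\beta(2-r)\Big(-\sum_{1<i<n}y_i-ty_n,\ y_2,\dots,y_n\Big).$$

It sends $\Omega$ into $X$, and its Jacobian is at least $c\ell$ in absolute value. Substitution gives

$$w_*(\Psi_I(s,y))=t+\frac{(n-1+t)\Delta\omega}{2-r-\Delta\omega}=w_*((r+\Delta\omega)\mathbf 1),\qquad\omega=\omega(s,y).$$

Thus $w_*\circ\Psi_I$ orders $\Omega$ as $\omega$ does. Since $|\Delta\omega|<\ell/2$, distinct dyadic intervals of the same length give disjoint images.

Call the sets $(\Psi_I\times\Psi_I)(W_l)$ the *cells* of $I$. For $(a,b)$ in a cell and $\ell^*$ small, the vector $a-b$ has length at least $c$. Its inner product with $(1,\dots,1,t)$ is $O(\ell)$. So $(a,b)$ is unordered if $\ell^*$ is small enough. The endpoints of a menu therefore fall in a given cell with probability at least $c_0\ell^2$, for a constant $c_0>0$. When they do, the consumer picks $a$.

*Step 2: most strips are well sampled.* Call $I$ *poor* if one of its cells contains fewer than $c_0N\ell^2/2$ observations. Choose $K$ with $c_0K^2/256\ge1+\log(m+1)$. Let $\ell_0$ be the dyadic length in $[K/\sqrt N,2K/\sqrt N)$.

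There are $n_i=2^{-i}\ell^*/\ell_0$ dyadic intervals of length $2^i\ell_0$. There are at most $(m+1)^{n_i}$ ways to select some of them and one cell for each. The selected cells are disjoint, so their total count is binomial. By Chernoff's bound, the probability that at least $2^{-i-5}n_i$ of these intervals are poor is at most

$$(m+1)^{n_i}\exp(-2^{-i-5}n_i\,c_0K^24^i/8)\le e^{-2^in_i}=e^{-\ell^*/\ell_0}.$$

We sum over the $O(\log N)$ values of $i\ge0$. With probability at least $1-Ce^{-c\sqrt N}$, the poor intervals of length at least $\ell_0$ together cover a length of at most $\ell^*/16$. We work on this event, which does not involve $u$.

*Step 3: counting doublings of the slope.* Let $g$ be the right derivative of $r\mapsto u(r\mathbf 1)$, and put $G=g(\rho)$. Then $R_\rho(u)\le G$, so we may assume $G>0$. On $I^*$ we have $G\le g\le2R(u)/\rho$. Partition $I^*$ into the intervals

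$$I_j=\{r\in I^*:2^jG\le g(r)<2^{j+1}G\},\qquad j\ge0.$$

If more than $\ell^*/(16\ell_0)$ of them are non-empty, then $G\le Ce^{-c\sqrt N}R(u)$, and (4) holds.

Otherwise, those shorter than $4\ell_0$ have total length at most $\ell^*/4$. So do those with $|I_j|<2^{-j/3}\ell^*/20$. Each remaining $I_j$ contains in its interior a dyadic interval of at least a quarter of its length. These dyadic intervals have total length at least $\ell^*/8$, so one of them, say $I\subset I_j$, is not poor. Its length $\ell$ satisfies $2^j\ell^3\ge c$.

The function $f=u\circ\Psi_I$ satisfies the hypothesis of Claim 3.2, and $f(1,0)-f(0,0)\ge2^jG\ell/8$. Form $\lceil c_0N\ell^2/2\rceil$ groups, each with one observation from every cell of $I$, using no observation more than $m$ times. Applying the claim to each group gives

$$mNV_N(u)\ge\frac{c_0N\ell^2}{2}\cdot\frac{2^jG\ell}{8m}\ge cNG.$$

Again (4) holds. □

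### 3.3 An Upper Bound

We now show that a range of $e^{C\sqrt N}$ suffices for every rational consumer. The construction needs a convex penalty for leaving $A_s$ that is rarely small just outside $A_s$, yet grows at a controlled rate.

**Claim 3.3** *Let $\tau$ come from a rational consumer, and let $s\ge0$ and $\lambda\ge1$. There is a continuous, convex, non-increasing $g_s\ge0$ on $X$ that vanishes on $A_s$, satisfies $g_s\le e^{\lambda(\tau-s)}$, and has*

$$\operatorname{vol}\{x\notin A_s:g_s(x)\le\theta\}\le7n\theta/\lambda,\qquad0<\theta\le2.$$

**Proof.** Let $f$ equal $0$ on $A_s$ and $e^{\lambda(\tau-s)}$ elsewhere. Let $g_s(x)$ be the minimum of $\sum_l a_lf(z_l)$ over convex combinations $x=\sum_l a_lz_l$ of points of $X$.

Since $f$ is bounded and lower semicontinuous, the minimum is attained and $g_s$ is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous (Rockafellar 1970, Theorem 10.2), so $g_s$ is continuous. If $x'\ge x$, an affine map $z_i\mapsto z_i+\vartheta_i(1-z_i)$ with $\vartheta_i\in[0,1]$ sends $x$ to $x'$ and raises every point of $X$. Hence $g_s$ is non-increasing.

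Put $Z_i=A_{s+i/\lambda}$ for $0\le i\le\lceil\lambda\rceil+2$. Let $i_0=0$ if $\theta\le\frac12$, and $i_0=2$ otherwise. Set $b_i=\theta e^{1-i}$ for $i>i_0$, and $b_{i_0}=1-\sum_{i>i_0}b_i$. Then $b_{i_0}>0$ and $\sum_i ib_i\le i_0+3\theta\le7\theta$.

Suppose that $g_s(x)\le\theta$. For $i>i_0$ we have $f\ge e^{i-1}$ on $Z_i\setminus Z_{i-1}$, so a minimizing combination puts weight at most $b_i$ there. The $Z_i$ are nested and convex, so $x$ belongs to the Minkowski sum $Z=\sum_{i\ge i_0}b_iZ_i$.

Mixed volumes are multilinear, are monotone in each argument, and equal the volume when all arguments agree (Schneider 2014, Section 5.1). Therefore

$$\operatorname{vol}Z=\sum b_{i_1}\cdots b_{i_n}V(Z_{i_1},\dots,Z_{i_n})\le\sum b_{i_1}\cdots b_{i_n}\Big(\operatorname{vol}A_s+\frac{i_1+\dots+i_n}{\lambda}\Big).$$

The right side is at most $\operatorname{vol}A_s+7n\theta/\lambda$. Since $Z\supset A_s$, the claim follows. □

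**Result 3.2** *Fix a rational consumer, $s_0\in[0,1]$ and $N\ge2$. There is a non-random family $\mathcal G$ of at most $e^{C\sqrt N\log N}$ continuous, convex, non-increasing functions $X\to[0,e^{C\sqrt N}]$, all vanishing on $A_{s_0}$, with the following property. With probability at least $1-C/\sqrt N$, some $\psi\in\mathcal G$ satisfies*

$$\psi(y)-\psi(x)\ge1$$

*whenever $x$ and $y$ are in the same observed menu and $\tau(y)>\max\{\tau(x),s_0\}$.*

**Proof.** Take $\lambda=\sqrt N$ and $S=\{s_0+i/N^2:0\le i\le N^2\}$. For a constant $C_2$ chosen below, let $\mathcal G$ consist of the functions

$$\psi_b=\max_{s\in S}\,2^{b(s)}e^{\lambda s}g_s,$$

where $b:S\to\{0,\dots,\lfloor C_2\sqrt N\rfloor\}$ is non-decreasing. There are at most $(|S|+1)^{C_2\sqrt N}$ such $b$. The bound on the values follows from $e^{\lambda s}g_s\le e^{\lambda\tau}$.

Let $s(x)$ be the least point of $S$ that is at least $\tau(x)$. If $\tau(y)>s(x)$, let $\kappa(x,y)$ be the least non-negative integer with $2^{\kappa}g_{s(x)}(y)\ge2$. Otherwise put $\kappa(x,y)=0$. By Claim 3.3,

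$$\operatorname{vol}\{y:\kappa(x,y)\ge l\}\le28n\,2^{-l}/\sqrt N,\qquad l\ge1.$$

Sum $\kappa$ over the ordered pairs of options in each menu, and then over the $N$ independent menus. The total has mean and variance at most $C\sqrt N$. By Chebyshev's inequality it is at most $C_2\sqrt N$, for suitable $C_2$, except with probability $C/\sqrt N$. Also, except with probability $C/N$, the values of $\tau$ within each menu are more than $N^{-2}$ apart.

On these two events, let $b(s)$ be the part of the total that comes from pairs with $s(x)\le s$. Take $x,y$ as in the statement and put $s=s(x)$, so that $\tau(y)>s$. Let $b^-$ be the value of $b$ at the predecessor of $s$ in $S$, or zero if there is none. Since $g_{s'}(x)=0$ for $s'\ge s$,

$$\psi_b(x)\le2^{b^-}e^{\lambda s},\qquad\psi_b(y)\ge2^{b^-+\kappa(x,y)}e^{\lambda s}g_s(y)\ge2\cdot2^{b^-}e^{\lambda s}.$$

The difference is at least one. □

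Results 3.1 and 3.2 together give the quantitative form of Afriat's theorem. Take $s_0=0$ and $u=-\psi$. With probability tending to one, any rational consumer's $N$ choices are then rationalized, with margin one, by a regular function of range at most $e^{C\sqrt N}$. For $P_*$, any rationalization with margin one has $V_N=0$. It also has $R_\rho\ge1$ as soon as one menu lies in $[\rho,1]^n$. By (4), its range is at least $e^{c_1\sqrt N}/C_1$.

We also need the upper bound for consumers who choose at random.

**Result 3.3** *Let $u$ be regular and strictly increasing, and let $N\ge2$. There is a finitely supported prior $\Pi_u$ on functions of range at most $e^{C\sqrt N}$, with mass at least $1/2$ on the zero function, such that*

$$D_N(P_u,M_{\Pi_u})\le C\sqrt N\log N.$$

**Proof.** Normalize $u(\mathbf 1)=0$, define $\tau$ from $u$, and write $A=\{u\ge-N^3\}=A_{s_0}$. Let $\bar u$ be the envelope (1) with $K=N^5$. Then $-nN^5\le\bar u\le0$ on $X$.

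If $x$ is interior to $X$ and $x-N^{-2}\mathbf 1\in A$, the supergradients of $u$ at $x$ lie in $[0,N^5]^n$, and so $\bar u(x)=u(x)$. The translate $A+N^{-2}\mathbf 1$ has the same volume as $A$ and leaves $A$ only where it leaves $X$. Hence $\bar u=u$ on all of $A$ but a volume of at most $nN^{-2}$.

Next let $y\notin A$ and $\tau(y)-\tau(x)\ge N^{-2}$, and put $\epsilon=1/(nN^2)$. On $(1-\epsilon)A_{\tau(y)}+\epsilon\mathbf 1$ we have $u\ge(1-\epsilon)u(y)$. This set has volume at least $\tau(y)-n\epsilon\ge\tau(x)$. Thus $u(x)\ge(1-\epsilon)u(y)$, which gives $u(x)-u(y)\ge N/n$. When $x$ is available, $y$ is therefore chosen with probability at most $e^{-N/n}$.

It follows that, with probability at least $1-C/\sqrt N$, three things hold:

1. $\bar u=u$ at all observed options in $A$;
2. each chosen option lies in $A$ or is the best of its menu;
3. the conclusion of Result 3.2 holds, for some $\psi\in\mathcal G$.

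Put $v=\bar u-(nN^5+N)\psi$, which is regular. It agrees with $u$ at the options in $A$. It values every rejected option outside $A$ at least $N$ below the chosen one. At each observed choice, therefore, $1/P_v\le1/P_u+Je^{-N}$. Multiplying gives $\mathcal L_N(v)\ge c\,\mathcal L_N(u)$.

Let $\Pi_u$ put mass $1/2$ on zero and spread the rest evenly over these functions $v$, as $\psi$ runs through $\mathcal G$. On the event above, $\log(\mathcal L_N(u)/M_{\Pi_u})\le C\sqrt N\log N$. It is always at most $N\log J+\log2$. Taking expectations proves the result. □

## 4 Priors and Predictions

### 4.1 The Price of an Elicited Distribution

Recall that $T(r)=-\log H((r,\infty))$ and $\alpha=(n+1)/(n+3)$.

**Result 4.1 (Threshold)** *Let menus be as in Section 2.2, and let $H$ have a positive density on $(0,\infty)$. The following hold with constants that do not depend on $H$.*

*(a) Every prior under which $R(u)$ has distribution $H$ satisfies, for all large $N$,*

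$$\operatorname{Reg}_N(\Pi)\ge c\min\{N,\ N^\alpha+T(e^{c\sqrt N})\}.$$

*(b) There is a flexible prior on $\bigcup_k\Lambda^k$, under which $R(u)$ has distribution $H$, such that for all $N\ge2$,*

$$\operatorname{Reg}_N(\Pi)\le CN^\alpha+T(e^{C\sqrt N}).$$

*Consequently, regret $o(N)$ is attainable with marginal $H$ if and only if $T(r)=o(\log^2r)$. The minimax order $N^\alpha$ is attainable if and only if $T(r)=O((\log r)^{2\alpha})$.*

Every prior has regret $O(N)$, because $P_u\ge e^{-R(u)}/J$. The two bounds therefore match in all regimes, up to their constants.

**Proof of (a).** Let the data come from $P_*$, and take $\rho=1/4$. With probability tending to one, (4) holds and a fixed positive fraction of the menus lie in $[\rho,1]^n$.

On this event, consider $u$ with $R(u)\le e^{c_1\sqrt N}$. If $V_N(u)\ge1$, then $\mathcal L_N(u)\le e^{-N}$. Otherwise $R_\rho(u)\le2C_1$, and each menu in $[\rho,1]^n$ contributes a factor of at most $(1+e^{-2C_1})^{-1}$. So for some $c_2>0$,

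$$\mathcal L_N(u)\le e^{-c_2N}\quad\text{whenever }R(u)\le e^{c_1\sqrt N}.\tag{5}$$

Hence $M_\Pi\le e^{-c_2N}+e^{-T(e^{c_1\sqrt N})}$ on this event. Since $P_*$ is deterministic, $D_N(P_*,M_\Pi)$ is the mean of the non-negative variable $-\log M_\Pi$. By (2), for large $N$,

$$\operatorname{Reg}_N(\Pi)\ge\tfrac12\min\{c_2N,\ T(e^{c_1\sqrt N})\}-\log2.$$

Result A.2 gives $\operatorname{Reg}_N(\Pi)\ge cN^\alpha$. The two bounds together give (a). □

**Proof of (b).** We first build a prior for a fixed $N$. We then adjust its range, and finally mix over $N$.

*Step 1: a prior for one sample size.* This step adapts the minimax argument for relative entropy; compare Haussler (1997). By Result A.1, for each $\delta>0$ there is a finite set $\mathcal U$ of strictly increasing regular functions whose rules are $\delta$-dense in the model, in $L^1$. Let $\mathcal S$ be the compact convex set of priors that give mass at least $1/2$ to zero and live on the union of the supports of the $\Pi_u$, $u\in\mathcal U$.

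Given probabilities $\nu_u$ on $\mathcal U$, put $\bar P=\sum\nu_uP_u^N$ and $\bar\Pi=\sum\nu_u\Pi_u\in\mathcal S$. For any predictor $Q'$,

$$\sum\nu_uD_N(P_u,Q')=\sum\nu_uD_N(P_u,\bar P)+E_{\bar P}\log(\bar P/Q'),$$

and the last term is non-negative. Apply this identity to $M_{\bar\Pi}$ and to the predictor $Q$ of Result A.1. By joint convexity of divergence and Result 3.3,

$$\sum\nu_uD_N(P_u,M_{\bar\Pi})\le\sum\nu_uD_N(P_u,Q)+\sum\nu_uD_N(P_u,M_{\Pi_u})\le CN^\alpha.$$

Here we used $\alpha>1/2$.

The function $\sum\nu_uD_N(P_u,M_\Pi)$ is continuous, linear in $\nu$ and convex in $\Pi\in\mathcal S$. By the minimax theorem, some $\Pi_N\in\mathcal S$ has $D_N(P_u,M_{\Pi_N})\le CN^\alpha$ for all $u\in\mathcal U$.

On $\mathcal S$ we have $M_\Pi\ge J^{-N}/2$. So $D_N(P,M_\Pi)$ is continuous in $P\in L^1$, with a modulus depending only on $N$ and $J$. Choosing $\delta$ small gives $\operatorname{Reg}_N(\Pi_N)\le CN^\alpha$. All functions in the support of $\Pi_N$ have range at most $r_N=e^{C\sqrt N}$.

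*Step 2: polynomials with a prescribed range.* Fix $\epsilon\in(0,1)$. For $f$ in the support of $\Pi_N$ and $r\ge r_N$, put

$$f_r(x)=f(x)-(r-R(f))\Big(1-\sum_ix_i/\epsilon\Big)_+.$$

This is regular, has range $r$, and equals $f$ outside the corner $\{\sum_i x_i<\epsilon\}$.

Choose $p_r\in\bigcup_k\Lambda^k$ of range $r$ such that $p_r-f_r$ has oscillation at most $4/N$. To do so measurably, approximate $f_r$ within oscillation $1/(2N)$ at the points $r=r_N+i/N$, and rescale to obtain the exact ranges. Let $\Pi_N'$ be the law of $p_r$ when $f$ is drawn from $\Pi_N$ and $r$ is drawn independently from $H$ conditioned on $(r_N,\infty)$.

If no option falls in the corner, then $M_{\Pi_N'}\ge e^{-4}M_{\Pi_N}$. In all cases, $P_u\ge e^{-R(u)}/J$ bounds $M_{\Pi_N'}$ below by a positive number independent of $\epsilon$. For small $\epsilon$, therefore, $\operatorname{Reg}_N(\Pi_N')\le\operatorname{Reg}_N(\Pi_N)+5$.

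*Step 3: one prior for all sample sizes.* Under the measure

$$\sum_{N\ge2}\frac{e^{-T(r_N)}}{2N^2}\,\Pi_N',$$

the distribution of the range is a measure $H'\le H/2$. Add to it the flat construction with range measure $H-H'$. The sum $\Pi$ is a flexible prior with marginal $H$, and

$$\operatorname{Reg}_N(\Pi)\le\operatorname{Reg}_N(\Pi_N')+\log(2N^2)+T(r_N).$$

This proves (b). The two equivalences follow from (a), (b) and the monotonicity of $T$. □

### 4.2 Averages and Single Functions

**Result 4.2** *Let menus be as in Section 2.2. There is $c>0$ such that, for every $N$ and every estimator $\hat u$ that maps $N$ observations to a regular function,*

$$\sup_{u\text{ regular}}E_u\,D_1(P_u,P_{\hat u})\ge c.$$

*There is an estimator $\hat P$, whose values are mixtures of rules $P_v$ with $v$ regular, for which this risk is at most $CN^{-2/(n+3)}$.*

**Proof.** Any fixed regular $v$ has $R(v)\le e^{c_1\sqrt N}$ for large $N$. By (5) and the law of large numbers,

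$$D_1(P_*,P_v)\ge c_2\quad\text{for every regular }v.\tag{6}$$

Now fix $N$ and $\hat u$, and take regular $u_i$ with $P_{u_i}\to P_*$ almost everywhere. Fix $N$ menus outside a null set, and let $v$ be the estimate produced by the choices of $P_*$. Under $u_i$ these choices have probability tending to one. Moreover, $D_1(P_{u_i},P_v)\to D_1(P_*,P_v)$ by bounded convergence. By (6) and Fatou's lemma, the lower limit of the risk along $u_i$ is at least $c_2$.

For the second assertion, use the prior of Result 4.1(b) with $H$ half-Cauchy. Let $\hat P$ be the average of the posterior predictive rules after $0,\dots,N-1$ observations. By the chain rule, their risks sum to $D_N(P_u,M_\Pi)\le CN^\alpha$. By convexity, the risk of $\hat P$ is at most $CN^{\alpha-1}$. □

### 4.3 Posterior Distributions of Preferences

Results 4.1 and 4.2 use the logarithmic score, which punishes confident errors heavily. We now show that light-tailed and flat priors also fail by a purely ordinal standard. Given a rational consumer, let $d(u)$ be the probability that her choice from a fresh menu is not the unique maximizer of $u$.

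We first bound the mass that a flat prior gives to the relevant corner of the cone. In the next claim, constants may also depend on $\phi$ and $(\pi_k)$.

**Claim 4.1** *Let $\Pi$ be flat with $\pi_k\le Ce^{-ck}$, and fix $\rho\in(0,1)$. Then $\Pi(R_\rho\le e^{-s}R)\le e^{-cs^3}$ for all large $s$.*

**Proof.** We use oscillation on $X$ as a norm. Apply Chebyshev's bound on the growth of a polynomial outside an interval to each variable in turn. A polynomial in $\phi$ of degree less than $q$ in each variable then has norm at most $e^{C_3q}$ times its oscillation on $[\rho,1]^n$.

Take $q=\lfloor s/(2C_3)\rfloor$. The event is empty for $k\le q$, and $\Pi(k>s^3)\le Ce^{-cs^3}$. So suppose that $q<k\le s^3$.

The normalized function $u/R(u)$ is uniform on $Z=\{u\in\Lambda^k:R(u)=1\}$, a convex body of dimension $D=k^n-2$. Let $W$ be the space of polynomials of degree less than $q$ in each variable with $p(\mathbf 1)=p(0)$, modulo constants. It has dimension $q^n-2$. Let $\mathbb B$ be its unit ball, and let $u_0\in Z$ be proportional to $\sum_i\phi_i$.

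By Markov's inequality for polynomials, members of $\mathbb B$ have first and second derivatives bounded by $Cq^4$. So $u_0+cq^{-4}\mathbb B\subset Z$. By convexity,

$$Z\supset(1-1/D)Z+D^{-1}(u_0+cq^{-4}\mathbb B).$$

Let $Z'$ be the projection of $Z$ along $W$. Fubini's theorem gives

$$\operatorname{vol}Z\ge\tfrac14\operatorname{vol}(Z')\operatorname{vol}(cq^{-4}D^{-1}\mathbb B).$$

Two points of $Z$ that lie in the event and differ by an element of $W$ are within distance $2e^{-s/2}$. The event therefore has volume at most $\operatorname{vol}(Z')\operatorname{vol}(2e^{-s/2}\mathbb B)$. Its conditional probability given $k$ is at most

$$4\,(Cq^4k^ne^{-s/2})^{q^n-2}\le e^{-cs^{n+1}}.\qquad\square$$

**Result 4.3** *Let menus be as in Section 2.2, and let the data come from $P_*$. Suppose that $\Pi$ is flexible and that either*

*(i) $-\log\Pi(R>r)/\log^2r\to\infty$ as $r\to\infty$, or*

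*(ii) $\Pi$ is flat, with $\pi_k\le Ce^{-ck}$ and any $H$.*

*Then there is $\eta>0$ such that the set $\{u:d(u)<\eta\}$ has positive prior probability, but its posterior probability tends to zero almost surely.*

**Proof.** The number $d(u)$ is at most twice the probability that $P_u$ departs from the consumer's choice. Since $P_*$ is in the closure of the model and $\Pi$ is flexible, $\Pi(d<\eta)>0$ for every $\eta>0$.

*Step 1: some regular function predicts better than chance.* For small $\epsilon>0$, put $t=(1+\epsilon)/2$ and

$$v(x)=\Big(\epsilon-\sum_{i<n}x_i-tx_n\Big)_+.$$

This is positive exactly where $w_*<t$. The derivative of $D_1(P_*,P_{-\theta v})$ at $\theta=0$ is the mean of $v(\text{chosen option})-J^{-1}\sum_jv(x^j)$.

The first term is non-zero only if both endpoints lie in $[0,2\epsilon]^n$, so its mean is at most $C\epsilon^{2n+1}$. For the second, consider the unordered pairs with $a\in[\frac{\epsilon}{4n},\frac{\epsilon}{2n}]^n$, $b_1<\frac{\epsilon}{4n}$ and $b_2>\frac12$. They have probability at least $c\epsilon^{n+1}$, and $v(a)\ge\epsilon/2$ on them. So the second term has mean at least $c\epsilon^{n+2}$. Since $n\ge2$, the derivative is negative for small $\epsilon$.

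Hence some regular $u^\circ$ has $D_1(P_*,P_{u^\circ})=\log J-4\delta$ with $\delta>0$. The prior charges the functions within oscillation $\delta$ of $u^\circ$. Almost surely, for large $N$,

$$M_\Pi\ge J^{-N}e^{2\delta N}.\tag{7}$$

*Step 2: the posterior keeps $R_\rho$ bounded.* Choose $\rho<1/4$ so small that the probability $\pi$ that a menu lies in $Y=[2\rho,1-\rho]^n$ satisfies $\pi(\log J-\delta/2)>\log J-\delta$. By the Borel–Cantelli lemma, (4) holds almost surely for all large $N$. Put $C_4=C_1(1+\log J)$ and

$$\mathcal C_N=\{u:R(u)\ge e^{c_1\sqrt N},\ R_\rho(u)\le C_4e^{-c_1\sqrt N}R(u)\}.$$

We have $N^{-1}\log\Pi(\mathcal C_N)\to-\infty$, directly under (i) and by Claim 4.1 under (ii). By (7), the posterior therefore concentrates on functions $u\notin\mathcal C_N$ with

$$\mathcal L_N(u)>J^{-N}e^{\delta N}.\tag{8}$$

Such a function has $V_N(u)\le\log J$. If its range were at least $e^{c_1\sqrt N}$, then (4) would place it in $\mathcal C_N$. So its range is smaller, and (4) gives $R_\rho(u)\le C_4$.

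*Step 3: these functions have the wrong preferences.* We show that, for some $\eta>0$, the conditions $R_\rho(u)\le C_4$ and $d(u)<\eta$ force the oscillation of $u$ on $Y$ to be at most $\delta/2$.

If not, a sequence with $R_\rho(u_i)\le C_4$ and $d(u_i)\to0$ converges locally uniformly on $(\rho,1)^n$ to a non-constant, concave, non-decreasing $f$. By Claim 3.1 there are $a,b$ with $w_*(a)>w_*(b)$ and $f(a)<f(b)$. This pair is unordered, since both functions are non-decreasing. A neighborhood of it has positive probability, which contradicts $d(u_i)\to0$.

If the oscillation on $Y$ is at most $\delta/2$, each menu in $Y$ contributes a factor of at most $e^{\delta/2}/J$ to the likelihood. By the choice of $\rho$, almost surely (8) fails for all such $u$ once $N$ is large. So the posterior concentrates on $\{d\ge\eta\}$. □

The prior in McCausland's application gives a gamma distribution to $\sum_i\Delta u_i/\beta_i$. Here $\Delta u_i$ is the increase in $u$ along the $i$th coordinate line through an interior point $x^*$ of a box $[0,\bar x]$. Concavity and monotonicity give

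$$u(\bar x)-u(x^*)\le\sum_i(\bar x_i-x_i^*)\,\partial_iu(x^*)\le\sum_i\frac{\bar x_i-x_i^*}{x_i^*}\,\Delta u_i.$$

That prior thus falls under case (i) when menus are drawn from the box $[x^*,\bar x]$, rescaled to $X$.

The priors of Result 4.1(b) behave differently. Let $\Pi_t$ be the posterior after $t$ observations. For every rational consumer, the chain rule, the inequality $-\log p\ge1-p$ and (2) give

$$\frac1N\sum_{t<N}E\int d(u)\,\Pi_t(du)\le\frac{2\operatorname{Reg}_N(\Pi)}{N}.$$

When $T(r)=o(\log^2r)$, the average ordinal error therefore vanishes uniformly over all rational consumers.

## 5 Conclusions

Concave functions approximate every monotone convex preference, but fitting $N$ choices can require a range that is exponential in $\sqrt N$. In the logit model a prior has to pay for this range. The payment is $o(N)$ precisely when its tail is heavier than every lognormal tail. Flexibility, theoretical consistency and propriety therefore do not by themselves ensure learning. With a heavy enough tail, an average of regular functions predicts at the minimax rate, which no single regular function can do.

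The negative results are asymptotic, and they concern the worst case or the particular consumer $P_*$. They do not say that light-tailed priors fail for typical consumers or in short experiments. The optimal prior comes from a minimax argument, and we have not given an efficient way to simulate from it.

## A On the Complexity of the Choice Rules

**Result A.1** *For each $N\ge2$ there is a predictor $Q$ with $D_N(P_u,Q)\le CN^\alpha$ for all regular $u$. The rules $P_u$ are totally bounded in $L^1$.*

**Proof.** By uniform approximation we may restrict attention to strictly increasing $u$. Fix an integer $L\ge2$. Put $r=1-\tau$ and write $u=q\circ r$, with $q$ increasing on $[0,1]$. Let $\sigma$ be the logistic function, and put $\Gamma(s,s')=\sigma(q(s)-q(s'))$. As in work on stochastic transitivity (Shah et al. 2017), we use the fact that $\Gamma$ is monotone in each argument.

There is a list of at most $\exp(CL^{(n-1)/2})$ pairs $Z^-\subset Z^+$, with $\operatorname{vol}(Z^+\setminus Z^-)\le1/L$, such that every convex subset of $X$ lies between the members of some pair (Bronshtein 1976; van der Vaart and Wellner 1996, Corollary 2.7.9). Choose such a pair $Z_i^\pm$ for each set $\{r\ge i/L\}$, $0\le i\le L$. Define

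$$r^-(x)=\max\{i/L:x\in Z_i^-\},\qquad r^+(x)=\min\{i/L:x\notin Z_i^+\},$$

with default values $0$ and $1$. Then $r^-\le r\le r^+$.

Let $U$ be uniform on $[0,1]$. Under Lebesgue measure, $r^-$ stochastically dominates $(U-2/L)_+$, and $r^+$ is dominated by $\min(U+2/L,1)$. So $\Gamma(r^-(x),r^+(y))$ is a lower bound for $\sigma(u(x)-u(y))$, and its integral over $X^2$ is smaller by at most $4/L$.

Next, cap each increment $q((i+1)/L)-q(i/L)$ at $\log L$, and round it down to a multiple of $L^{-2}$. This changes $\Gamma$ on the grid by at most $3/L$, and leaves at most $e^{CL\log L}$ possibilities. Subtract $3/L$ and take the positive part. We obtain a list of at most $\exp(CL^{(n+1)/2})$ functions such that each $u$ has a member $\gamma$ with

$$0\le\gamma(x,y)\le\sigma(u(x)-u(y)),\qquad\iint[\sigma(u(x)-u(y))-\gamma(x,y)]\,dx\,dy\le10/L.$$

Now $P_u(j\mid B)=\Phi((p_i)_{i\ne j})$, where

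$$p_i=\sigma(u(x^i)-u(x^j)),\qquad\Phi(p)=\Big(1+\sum_i\frac{p_i}{1-p_i}\Big)^{-1}.$$

The partial derivatives of $\Phi$ lie in $[-1,0]$. Replacing $p_i$ by $\gamma(x^i,x^j)$ therefore gives numbers $P^+(j\mid B)\ge P_u(j\mid B)$ whose sum $\Sigma(B)$ has mean at most $1+C/L$. This proves total boundedness.

It also gives $D_1(P_u,P^+/\Sigma)\le E\log\Sigma\le C/L$. Let $Q$ be the even mixture of the product predictors built from the rules $P^+/\Sigma$. Then

$$D_N(P_u,Q)\le CL^{(n+1)/2}+CN/L.$$

Take $L=\lceil N^{2/(n+3)}\rceil$. □

**Result A.2** *For large $N$, every predictor $Q$ has $\sup_uD_N(P_u,Q)\ge cN^\alpha$, where the supremum is over regular $u$.*

**Proof.** Put $z=2\cdot\mathbf 1$, and write $x=z-t\theta$ with radius $t=|z-x|$ and direction $\theta$. Let $t_0$ be the radius of the center of $X$. Fix disjoint closed spherical discs $\Theta_1,\Theta_2$ near the direction of the center. Take them and $\delta>0$ so small that every point with direction in $\Theta_1\cup\Theta_2$ and radius in $[t_0,t_0+\delta]$ is within $1/(4J)$ of the center. Any two such points are the first two options of a menu in $X$.

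Let $\epsilon=N^{-2/(n+3)}$, $t_i=t_0+i\epsilon$ and $L=\lfloor\delta/\epsilon\rfloor$. Inside the shell $t_i<t\le t_{i+1}$, the cap $\{\theta_l\cdot(z-x)>t_i\}$ around a direction $\theta_l$ has angular radius $O(\sqrt\epsilon)$. So we can choose at least $c\epsilon^{-(n-1)/2}$ directions $\theta_l$ whose caps are disjoint within each shell and have all their directions in $\Theta_1$.

For bits $\zeta_{il}\in\{0,1\}$, consider the regular function

$$-\sum_{i=0}^{L}K^{2i+1}\Big[(t-t_i)_++K\sum_l\zeta_{il}\,(\theta_l\cdot(z-x)-t_i)_+\Big].$$

Utility differences are polynomials in $K$. As $K\to\infty$, the rule therefore converges to some $P_\zeta$ in the closure of the model.

For $i<L$, say that a menu *tests* $(i,l)$ if:

1. $x^1$ and $x^2$ lie in shell $i$;
2. $x^1$ lies in cap $l$ and has radius below $t_i+\epsilon/2$;
3. $x^2$ has direction in $\Theta_2$ and radius above $t_i+\epsilon/2$.

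Along such a menu, the squared radius has second difference $2|x^2-x^1|^2\ge c$. For large $N$, all later options thus have radius above $t_{i+1}$. Comparing powers of $K$, we see that $P_\zeta$ picks $x^1$ if $\zeta_{il}=0$ and $x^2$ if $\zeta_{il}=1$.

The vector $x^2-x^1$ has length at least $c$, and its inner product with the positive vector $2z-x^1-x^2$ is $O(\epsilon)$. So the endpoints are unordered. A menu therefore tests a given bit with probability at least $c\,\epsilon^{(n+1)/2}\cdot\epsilon=c/N$.

There are at least $c\epsilon^{-(n+1)/2}=cN^\alpha$ bits with $i<L$, and the data reveal each with probability at least $c$. Let the bits be independent and fair. The average of $D_N(P_\zeta,Q)$ is at least the mutual information between $\zeta$ and the choices, given the menus. This is at least $\log2$ times the expected number of revealed bits, and so at least $cN^\alpha$. Now apply (2). □
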